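# On the Number of Fragments Needed by Syntactic Tree Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many tree fragments must be kept, in the worst case, to preserve the margin of a support vector machine with the syntactic tree kernel. Pighin and Moschitti showed that large fragments can be discarded when the decay factor satisfies $\lambda<1/\nu$, where $\nu$ is the tree size. For trees of branching at most $d$, we show that the exact threshold is the constant $\lambda_d=(d-1)^{d-1}/d^d$. We give matching upper and lower bounds on the discarded norm and on the number of fragments needed. Up to the threshold, this number is linear in $\nu$ and independent of the sizes of the training set and the grammar. Above it, the number is exponential in $\nu$, even with retraining. An exact mining algorithm attains the bounds up to the threshold.

## 1 Introduction

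The Syntactic Tree Kernel (STK) of Collins and Duffy (2002) lets a Support Vector Machine (SVM) use every fragment of a parse tree as a feature. To inspect such a model, or to run it as a linear classifier, one has to choose a short list from exponentially many fragments.

Pighin and Moschitti (2010), henceforth PM, gave a theoretical basis for this choice. After computing the exact fragment weights, they proved their main selection result (their Lemma 2). If the trees have at most $\nu$ productions, the margin is $\gamma$, and fragments with more than $\eta$ productions are dropped, then the dropped part of the gradient satisfies

$$\|w_{out}\|\le \frac{\nu}{\gamma^2}\sqrt{\frac{(\lambda\nu)^\eta-(\lambda\nu)^\nu}{1-\lambda\nu}}. \tag{1}$$

They also showed that a small loss of norm implies a small loss of margin. However, Eq. 1 is useful only for $\lambda<1/\nu$, a restriction that they suspected to be unnecessary. It also does not limit the number of fragments that remain.

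We settle both points for trees in which a node has at most $d$ non-leaf children. Our contributions are as follows.

(i) We replace Eq. 1 with a two-sided estimate that does not involve $\nu$. It holds for all $\lambda\le\lambda_d=(d-1)^{d-1}/d^d$, and no such decay holds for larger $\lambda$ (Theorem 2).

(ii) We determine the number of fragments needed to lose at most $\varepsilon$ of the squared margin (Theorem 3, our main result). With $\kappa=\ln(1/\lambda_d)/\ln(\lambda_d/\lambda)$, it is:

| Decay factor | Fragments necessary and sufficient |
|---|---|
| $\lambda\le\lambda_d^2$ | $\Theta(\nu/\varepsilon)$ |
| $\lambda_d^2<\lambda<\lambda_d$ | $\nu\,\varepsilon^{-\kappa+o(1)}$ |
| $\lambda=\lambda_d$ | $\nu\exp(\Theta(\ln^3(1/\varepsilon)))$ |
| $\lambda>\lambda_d$ | $\exp(\Theta(\nu))$ |

We also locate the threshold when $\lambda$ is allowed to depend on $\nu$ (Theorem 4).

(iii) We show that, for $\lambda\le\lambda_d$, a level-wise miner finds such a list in time proportional to the upper bound, up to a factor polynomial in the input size (Theorem 5).

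Section 2 counts the fragments of each size, and Section 3 derives the selection bounds. Section 4 discusses earlier work. Section 5 gives the algorithm, Section 6 evaluates the constants, and Section 7 concludes.

## 2 Fragment Counts in TK Spaces

All our bounds depend on one quantity, the largest possible number of $k$-node subtrees per node of a forest. In this section we fix the notation, estimate that quantity, and relate it to the kernel. Throughout, $d\ge2$ is fixed and $0<\lambda\le1$. Asymptotic notation may depend on $d$, and on $\lambda$ when $\lambda$ is fixed.

### 2.1 Kernel Machines and Margins

A kernel machine trained on vectors $x_1,\dots,x_\ell$ with labels $y_i=\pm1$ computes $w\cdot x+w_0$. Its *gradient* is $w=\sum_i\alpha_iy_ix_i$, where $\alpha_i\ge0$ and $\bar\alpha=\sum_i\alpha_i>0$.

For a set $S$ of features, $v_S$ is the vector $v$ with all coordinates outside $S$ set to zero. We write $w_{in}=w_S$ and $w_{out}=w-w_S$. For a training set containing both classes, the best margin available on $S$ is

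$$\gamma_S=\max_{\|v\|\le1,\ v_0}\ \min_i\ y_i(v_S\cdot x_i+v_0).$$

We write $\gamma$ when $S$ contains all features. If $q_+$ and $q_-$ lie in the convex hulls of the two classes, averaging the constraints gives

$$\gamma_S\le\tfrac12\|(q_+-q_-)_S\|. \tag{2}$$

We use two standard facts about separable data. The margin $\gamma$ is half the distance between the hulls. The hard-margin SVM satisfies $y_i(w\cdot x_i+w_0)\ge1$ and $\|w\|^2=\bar\alpha=1/\gamma^2$.

### 2.2 The Syntactic Tree Kernel

A *$d$-forest* is a finite, nonempty rooted forest in which every node has at most $d$ children. A *subtree* is a nonempty connected set of nodes, and $N_k(F)$ is the number of $k$-node subtrees of $F$.

The *skeleton* of a parse tree $T$ consists of its non-leaf nodes, and the *size* $s(T)$ is their number. All skeletons in this paper are $d$-forests. A subtree of the skeleton, together with all children of its nodes, is an occurrence of a *fragment* $f$. The size $s(f)$ is the number of nodes of that subtree, and $t_f(T)$ is the number of occurrences of $f$ in $T$.

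By Theorem 1 of PM, STK is the inner product of the vectors with coordinates

$$\phi_f(T)=t_f(T)\,\lambda^{s(f)/2}.$$

As in their Section 2.4, we use the normalized vectors $x(T)=\phi(T)/\|\phi(T)\|$. The part of a vector $v$ on fragments of size $k$ is denoted by $v^{[k]}$.

### 2.3 Counting Subtrees

Define $b_k=\sup_F N_k(F)/|F|$, where $F$ ranges over $d$-forests, and put

$$\lambda_d=\frac{(d-1)^{d-1}}{d^d},\qquad A=\frac{2\pi^2d}{d-1},\qquad c_d=3\Big(\frac{A\ln^2d}{4}\Big)^{1/3}.$$

Let $B_h$ be the complete $d$-ary tree with $h$ levels. It has $n_h=(d^h-1)/(d-1)$ nodes. A *shape* is a finite subtree of the infinite $d$-ary tree that contains the root. Let $a_k$ count the shapes with $k$ nodes, and let $a_{k,h}$ count those with at most $h$ levels. A node of a $d$-forest is the root of at most $a_k$ subtrees with $k$ nodes, so $b_k\le a_k$.

The polynomials $z_h(\mu)=\sum_{k\ge1}a_{k,h}\mu^k$ satisfy

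$$z_0=0,\qquad z_{h+1}=\mu(1+z_h)^d.$$

For $\mu=\lambda_d$, this increasing recursion has the fixed point $z_*=1/(d-1)$. Hence $z_h(\lambda_d)\le z_*\le1$ for all $h$, and

$$\sum_{k\ge1}a_k\lambda_d^k\le1,\qquad \sum_{k\ge1}a_k\lambda_d^{k-1}\le\Big(\frac d{d-1}\Big)^d\le4. \tag{3}$$

Eq. 3 is enough for our explicit bounds. The sharp bounds need two lemmas. The first says that complete trees are the worst case.

**Lemma 1.** *Let $F$ be a connected $d$-forest with at most $n_h$ nodes, and let $\mu>0$. Let $Z_F=\sum_U\mu^{|U|}$, where $U$ ranges over the subtrees containing the root. Then $Z_F\le z_h(\mu)$.*

*Proof.* The function $\psi(g)=\ln(1+\mu e^{dg})$ is increasing and convex, and $\psi'<d$. The increasing sequence $g_j=\ln(1+z_j)$ satisfies $g_{j+1}=\psi(g_j)$. Let $G$ be the piecewise linear function through the points $(n_j,g_j)$, $j\ge0$. It is concave, because $g_{j+1}-g_j\le d(g_j-g_{j-1})$ while $n_{j+1}-n_j=d(n_j-n_{j-1})$.

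For $j\ge1$, the map $n\mapsto(n-1)/d$ sends $[n_j,n_{j+1}]$ affinely onto $[n_{j-1},n_j]$. Convexity of $\psi$ therefore gives $\psi(G((n-1)/d))\le G(n)$ for all $n\ge1$.

We prove $\ln(1+Z_F)\le G(|F|)$ by induction, with $Z_\emptyset=0$. Let $F_1,\dots,F_d$ be the branches at the root, some possibly empty. Then $Z_F=\mu\prod_i(1+Z_{F_i})$, so by the inductive hypothesis and concavity

$$\ln(1+Z_F)=\psi\Big(\frac1d\sum_i\ln(1+Z_{F_i})\Big)\le\psi\Big(G\Big(\frac{|F|-1}d\Big)\Big)\le G(|F|).$$

Finally, $G(|F|)\le G(n_h)=g_h$. □

Above $\lambda_d$ the recursion diverges, and the second lemma says how long this takes. The computation is classical (see Section 4). Let $K=e\lambda_d^{-1/(d-1)}$. For $\delta>0$, let $H(\delta)$ be the least $h$ with $z_h(\lambda_de^\delta)\ge K$.

**Lemma 2.** *$H(\delta)$ is finite, and $H(\delta)=(1+o(1))\sqrt{A/\delta}$ as $\delta\to0$. For every integer $t\ge0$, we have $z_{H(\delta)+t}(\lambda_de^\delta)\ge\exp(d^t)$.*

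*Proof.* Write $z_{h+1}=z_h+D(z_h)$, where

$$D(z)=D_0(z)+(e^\delta-1)\lambda_d(1+z)^d,\qquad D_0(z)=\lambda_d(1+z)^d-z.$$

On $[0,\infty)$ the function $D_0$ is strictly convex, with $D_0(z_*)=D_0'(z_*)=0$ and $D_0''(z_*)=(d-1)^2/d$. Thus $D\ge(e^\delta-1)\lambda_d$, and $H(\delta)$ is finite.

Fix $\xi\in(0,1)$. Choose $r\in(0,z_*)$ so that the following holds on $I=[z_*-r,z_*+r]$ for all small $\delta$: $|D'|\le\xi$, and $D(z)$ is within a factor $1\pm\xi$ of

$$\tilde D(z)=\frac{(d-1)^2}{2d}(z-z_*)^2+\frac{\delta}{d-1}.$$

On $[0,K]\setminus I$, the function $D_0$ is bounded away from zero. So all but $O_r(1)$ of the first $H(\delta)$ steps have both ends in $I$. Over such a step, $D$ stays within a factor $1\pm\xi$ of $D(z_h)$. Hence the integral of $1/D$ over the step lies between $1/(1+\xi)$ and $1/(1-\xi)$.

These steps tile an interval $I'\subseteq I$. The map $\Psi_\delta(z)=z+D(z)$ is strictly increasing, so $I'$ contains $[\Psi_\delta(z_*-r),\Psi_\delta^{-1}(z_*+r)]$. Since $\Psi_0(z_*)=z_*$, it contains a fixed neighbourhood of $z_*$ for all small $\delta$. Therefore

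$$\int_{I'}\frac{dz}{\tilde D(z)}=\int_{\mathbb R}\frac{dz}{\tilde D(z)}-O_r(1)=\sqrt{A/\delta}-O_r(1).$$

Letting $\delta\to0$ and then $\xi\to0$ gives the estimate of $H(\delta)$.

For the last claim, $\zeta_h=\lambda_d^{1/(d-1)}z_h\le z_h$ satisfies $\zeta_{h+1}\ge\zeta_h^d$ and $\zeta_{H(\delta)}\ge e$. □

**Theorem 1.** *As $k\to\infty$,*

$$b_k=\lambda_d^{-k}\exp\big(-(c_d+o(1))k^{1/3}\big).$$

*Moreover, there are numbers $b_k^-$ of the same asymptotic form, and integers $h_k$ with $h_k\ln d=(\frac23+o(1))c_dk^{1/3}$, such that $N_k(B_j)\ge b_k^-n_j$ for all $j\ge h_k$.*

The correction to $\lambda_d^{-k}$ comes from a trade-off. Few nodes have a large tree beneath them, and a small tree has room for few shapes.

*Proof. Upper bound.* Let $F$ be a $d$-forest whose components have at most $\nu$ nodes. For each $h\ge0$, build a set $M_h$ of marked nodes as follows, starting afresh from $F$. While some node has more than $n_h$ remaining descendants, counting itself, mark a lowest such node and detach it with its descendants. Then

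$$|M_h|\le|F|/(n_h+1)\le d^{1-h}|F|,$$

and each component of $F\setminus M_h$ has at most $n_h$ nodes. The set $M_0$ contains every node, and $M_h$ is empty when $n_h\ge\nu$.

Assign each $k$-node subtree to the largest $h$ for which it meets $M_h$. Its root is then one of at most $k|M_h|$ nodes, and it lies in a component of $F\setminus M_{h+1}$. By Lemma 1, each root accounts for at most $z_{h+1}(\mu)\mu^{-k}$ such subtrees, for any $\mu>0$.

Fix $0<A'<A$. By Lemma 2 there is $h_0\ge1$ such that $z_{h+1}(\lambda_de^{A'/h^2})<K$ for all $h\ge h_0$. For each $h$ take $\mu=\lambda_d\exp(A'/\max(h,h_0)^2)$. Since $z_h$ increases with $h$, we get

$$\frac{N_k(F)\lambda_d^k}{|F|}\le dKk\sum_{h:\,n_h<\nu}\exp\Big(-h\ln d-\frac{A'k}{\max(h,h_0)^2}\Big). \tag{4}$$

Extend the sum to all $h\ge0$. The terms with $h<h_0$ or $h>k$ contribute $e^{-\Omega(k)}$ in total. For each of the other terms, the AM–GM inequality gives

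$$\tfrac12h\ln d+\tfrac12h\ln d+A'k/h^2\ge3(A'k\ln^2d/4)^{1/3}.$$

There are at most $k$ of these terms. Letting $A'\to A$ proves the upper bound.

*Lower bound.* Put

$$h_*=(2Ak/\ln d)^{1/3},\quad \delta=A/h_*^2,\quad \mu=\lambda_de^\delta,\quad h=H(\delta)+\lceil\log_d(k+2)\rceil.$$

Take $k$ large enough that $\delta\le1$. By Lemma 2, $h=(1+o(1))h_*$ and $z_h(\mu)\ge e^{k+2}$.

We claim that for every integer $r\in[1,k]$ there is an integer $s\in[r/d,r]$ with

$$a_{s,h}\,\mu^s\ge1/(edk^2). \tag{5}$$

Suppose not, and let $M=\lceil r/d\rceil$. Then $Q=\sum_{s=M}^ra_{s,h}\mu^s\le1/(edk)$.

Cut a shape with at most $h$ levels into pieces by repeatedly detaching a lowest node with at least $M$ remaining descendants, together with those descendants. Each detached piece has at most $h$ levels and between $M$ and $d(M-1)+1\le r$ nodes. A top piece with fewer than $M$ nodes remains, possibly empty. A piece with $s$ nodes has $(d-1)s+1\le dk$ free slots where other pieces can hang.

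Give each node weight $\mu$. Let $Y_j$ be the total weight of the nonempty assemblies of detached pieces that are at most $j$ pieces deep. Then $Y_0=0$ and $Y_{j+1}\le Q(1+Y_j)^{dk}$, so $Y_j\le1/(dk)$ for all $j$ by induction. Summing over the top piece, with $a_0=1$, and using Eq. 3 gives

$$z_h(\mu)\le\Big(1+\frac1{dk}\Big)^{dk}\sum_{s<M}a_s\mu^s\le2e^{\delta k+1}<e^{k+2}.$$

This contradiction proves the claim.

We now build shapes with exactly $k$ nodes along a path of first children. While $k'\ge2$ nodes remain to be placed, take the $s$ given by Eq. 5 for $r=k'-1$. Add one node to the path. At its second child, hang any shape with $s$ nodes and at most $h$ levels. If one node remains at the end, add it to the path.

Each round multiplies $k'$ by at most $1-1/d$, so there are $J=O(\ln k)$ rounds. Different choices of the hanging shapes give different results, all with at most $h_k=h+J$ levels. Hence

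$$a_{k,h_k}\,\mu^k\ge\lambda_d^{J+1}(edk^2)^{-J}=\exp(-O(\ln^2k)).$$

Set $b_k^-=a_{k,h_k}d^{-h_k}$. For $j\ge h_k$, the tree $B_j$ contains $d^{j-h_k}$ disjoint copies of $B_{h_k}$, so $N_k(B_j)\ge b_k^-n_j$. Finally,

$$b_k\ge b_k^-\ge\lambda_d^{-k}\exp\big(-\delta k-(1+o(1))h_*\ln d\big),$$

where $\delta k=\frac13c_dk^{1/3}$ and $h_*\ln d=\frac23c_dk^{1/3}$. □

### 2.4 Counts in Feature Vectors

Fragment frequencies enter the Euclidean norm squared. Bounding each frequency by $\nu$ produces the leading factor in Eq. 1. We avoid this loss by viewing squared frequencies as subtree counts in a second forest.

**Lemma 3.** *For every tree $T$ and every $k\ge1$,*

$$\|x^{[k]}(T)\|^2\le\lambda^{k-1}b_k,\qquad \|x^{[k]}(T)\|_1\le\sqrt{s(T)}\,\lambda^{(k-1)/2}b_k.$$

*Proof.* Let $P$ be the set of ordered pairs of skeleton nodes that have the same production. Make $(u',v')\in P$ a child of $(u,v)\in P$ when $u'$ and $v'$ are children of $u$ and $v$ in the same position. Then $P$ is a $d$-forest. The first coordinate is injective on each component, so components have at most $s(T)$ nodes.

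Two occurrences of one fragment, matched node by node, form a subtree of $P$. Conversely, the two projections of a subtree of $P$ are occurrences of one fragment. Hence $\sum_{s(f)=k}t_f(T)^2=N_k(P)$. It follows that

$$\|\phi^{[k]}\|^2\le\lambda^kb_k|P|,\qquad \|\phi\|^2\ge\|\phi^{[1]}\|^2=\lambda|P|,$$

which gives the first inequality.

Counting subtrees of the skeleton gives $\|\phi^{[k]}\|_1\le\lambda^{k/2}b_ks(T)$. The second inequality follows because $|P|\ge s(T)$. □

## 3 Projecting onto Few Fragments

We first treat selection by size, as in Eq. 1, and then selection of arbitrary sets of fragments.

The lower bounds use *free* trees. These are obtained from a skeleton by attaching one word to each of its leaves and giving all nodes distinct labels. Every fragment of a free tree occurs exactly once.

Let $X_j$ be the training set of two free trees with skeleton $B_j$, disjoint label sets and opposite classes. Their vectors $x_+,x_-$ are orthonormal, so the hard-margin SVM has $w=x_+-x_-$, $\bar\alpha=2$ and $\gamma^2=1/2$. Both trees satisfy $z_j(\lambda)\le\|\phi\|^2\le n_jz_j(\lambda)$. By Eq. 3 and Lemma 2,

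$$\|\phi\|^2\le n_j\quad\text{if }\lambda\le\lambda_d, \tag{6}$$

$$\|\phi\|^2\ge\exp(d^{\,j-H(\delta)})\quad\text{if }\lambda=\lambda_de^\delta,\ \delta>0,\ j\ge H(\delta). \tag{7}$$

**Theorem 2.** *Discard the fragments of size greater than $\eta$.*

*(a) If $\lambda\le\lambda_d$, every kernel machine satisfies $\|w_{out}\|\le2\bar\alpha(\lambda/\lambda_d)^{\eta/2}$.*

*(b) If $\lambda\le\lambda_d$, then as $\eta\to\infty$,*

$$\sup\frac{\|w_{out}\|^2}{\bar\alpha^2}=\Big(\frac\lambda{\lambda_d}\Big)^{\eta}\exp\big(-(c_d+o(1))\eta^{1/3}\big).$$

*The supremum may be taken over all kernel machines or only over hard-margin SVMs, on trees of any size.*

*(c) If $\lambda>\lambda_d$, then for every $\eta$ the supremum of $\|w_{out}\|/\|w\|$ over hard-margin SVMs is $1$.*

*Proof.* Let $\lambda\le\lambda_d$. The triangle inequality and Lemma 3 give

$$\frac{\|w_{out}\|^2}{\bar\alpha^2}\le\sum_{k>\eta}\lambda^{k-1}b_k\le\Big(\frac\lambda{\lambda_d}\Big)^\eta\sum_{k>\eta}\lambda_d^{k-1}b_k.$$

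Part (a) follows from Eq. 3. The upper bound in (b) follows from Theorem 1 and the estimate

$$\sum_{k>\eta}e^{-ck^{1/3}}=O\big(\eta^{2/3}e^{-c\eta^{1/3}}\big)\qquad(c>0). \tag{8}$$

For the lower bound, take $X_j$ with $j=h_{\eta+1}$. By Eq. 6, the fragments of size $\eta+1$ alone give $\|w_{out}\|^2/\bar\alpha^2\ge\lambda^{\eta+1}b^-_{\eta+1}/2$.

For (c), take $X_j$ with $j\to\infty$. The retained fragments contribute at most $n_j\sum_{k\le\eta}a_k$ to $\|\phi\|^2$. By Eq. 7 this is a vanishing fraction. □

**Remark 1.** PM derive Eq. 1 for unnormalized vectors. Since $|P|\le\nu^2$ in Lemma 3, the same proof gives $\|w_{out}\|\le(2\nu/\gamma^2)(\lambda/\lambda_d)^{\eta/2}$ in that setting. Some bound on the branching is necessary for constant $\lambda$, by part (c) and the fact that $\lambda_d\to0$.

Selection by size can still keep very many fragments, because the number of small fragments grows with the data. We therefore select by weight. Let

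$$u=w/\bar\alpha,\qquad \bar u=\sum_i\alpha_ix_i/\bar\alpha,$$

so that $|u_f|\le\bar u_f$ for all $f$. For $\sigma>0$ define

$$\Phi(\sigma)=\sum_{k\ge1}b_k\min(r_k,r_k^2),\qquad r_k=\lambda^{(k-1)/2}/\sigma.$$

By Eq. 3, this is finite when $\lambda\le\lambda_d$.

**Lemma 4.** *Let the training trees have size at most $\nu$, and let $\theta=\sigma/\sqrt\nu$. At most $\nu\Phi(\sigma)$ fragments have $\bar u_f>\theta$. If we keep the fragments with $|u_f|>\theta$, then*

$$|w_{out}\cdot x(T)|\le\bar\alpha\,\sigma^2\Phi(\sigma)$$

*for every tree $T$ of size at most $\nu$, whether or not it was seen in training.*

*Proof.* The vector $\bar u$ is a convex combination of the $x_i$. So it obeys both bounds of Lemma 3, with $\nu$ in place of $s(T)$. The number of fragments of size $k$ with $\bar u_f>\theta$ is therefore at most

$$\min\big(\|\bar u^{[k]}\|_1/\theta,\ \|\bar u^{[k]}\|^2/\theta^2\big)\le\nu b_k\min(r_k,r_k^2).$$

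Every discarded coordinate of $u$ has absolute value at most $\theta$. Hence

$$|u_{out}^{[k]}\cdot x^{[k]}|\le\min\big(\theta\|x^{[k]}\|_1,\ \|\bar u^{[k]}\|\,\|x^{[k]}\|\big)\le\sigma^2b_k\min(r_k,r_k^2).$$

Summing over $k$ proves both claims. □

Let $m(\nu,\varepsilon)$ be the least $m$ with the following property: every separable training set of trees of size at most $\nu$ admits a set $S$ of at most $m$ fragments with

$$\gamma_S^2\ge\gamma^2-\varepsilon.$$

Neither the number of examples nor the set of labels is restricted.

**Theorem 3.** *Fix $\lambda$, let $0<\varepsilon\le1/4$, and put $L=\ln(1/\varepsilon)$ and $\beta=\ln(\lambda_d/\lambda)$. For $\lambda<\lambda_d$, let $\kappa=\ln(1/\lambda_d)/\beta$.*

*(a) If $\lambda<\lambda_d$, then for all $\nu\ge1$,*

$$\frac{\nu}{8\varepsilon}\le m(\nu,\varepsilon)\le4\nu\Big(\frac8\varepsilon\Big)^{\max(1,\kappa)}.$$

*In particular, $m(\nu,\varepsilon)=\Theta(\nu/\varepsilon)$ for $\lambda\le\lambda_d^2$. The lower bound holds for every $\lambda$.*

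*(b) If $\lambda_d^2<\lambda<\lambda_d$, then as $\varepsilon\to0$, uniformly in $\nu\ge1/\varepsilon$,*

$$m(\nu,\varepsilon)=\nu\,\varepsilon^{-\kappa}\exp\Big(-\big((1+\kappa)c_d+o(1)\big)(L/\beta)^{1/3}\Big).$$

*(c) If $\lambda=\lambda_d$, then as $\varepsilon\to0$, uniformly in $\nu\ge1/\varepsilon$,*

$$m(\nu,\varepsilon)=\nu\exp\Big((1+o(1))\ln(1/\lambda_d)\,(L/c_d)^3\Big).$$

*(d) If $\lambda>\lambda_d$, then $m(\nu,\varepsilon)=\exp(\Theta(\nu))$ for fixed $\varepsilon$ as $\nu\to\infty$.*

The upper bounds are attained by keeping the heaviest components of the SVM gradient, without retraining. The lower bounds apply to every choice of fragments, with retraining allowed.

*Proof.* Let $w$ be the hard-margin gradient, and suppose that $|w_{out}\cdot x_i|\le\bar\alpha\varepsilon/2$ for all $i$. Then

$$y_i(w_{in}\cdot x_i+w_0)\ge1-\frac{\varepsilon}{2\gamma^2},\qquad \|w_{in}\|\le1/\gamma.$$

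If $\varepsilon<\gamma^2$, this gives $\gamma_S^2\ge\gamma^2(1-\varepsilon/(2\gamma^2))^2\ge\gamma^2-\varepsilon$. Otherwise that conclusion is trivial. By Lemma 4,

$$m(\nu,\varepsilon)\le\nu\Phi(\sigma)\quad\text{whenever}\quad\varepsilon\ge2\sigma^2\Phi(\sigma). \tag{9}$$

In the lower bounds for (b)–(d), $j$ is the largest integer with $n_j\le\nu$. Since $n_{j+1}=dn_j+1$, we have $n_j\ge\nu/d$.

*Part (a).* Let $p=\max(1,\,2\ln\lambda_d/\ln\lambda)$. Then $1\le p<2$, $\lambda^{p/2}\le\lambda_d$ and $p/(2-p)=\max(1,\kappa)$. Since $\min(r,r^2)\le r^p$, Eq. 3 gives $\Phi(\sigma)\le4\sigma^{-p}$. Taking $\sigma^{2-p}=\varepsilon/8$ in Eq. 9 proves the upper bound.

For the lower bound, let $n=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. Put $n$ free trees of size $\nu$ in each class, all with disjoint label sets. Their vectors are orthonormal, so $\gamma^2=1/(2n)$ and $\gamma^2-\varepsilon\ge1/(4n)$. Each tree has $\|\phi\|^2\ge\lambda\nu$, so each of its coordinates satisfies $x_f^2\le1/\nu$. Applying Eq. 2 to the class means gives $\gamma_S^2\le|S|/(4n^2\nu)$. Hence $|S|\ge n\nu$ is necessary.

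*Parts (b) and (c), upper bound.* For an integer $\eta\ge1$, take $\sigma=\lambda^{(\eta-1)/2}$ and write

$$\Phi_\eta=\Phi(\sigma)=\sum_{k\le\eta}b_k\lambda^{(k-\eta)/2}+\sum_{k>\eta}b_k\lambda^{k-\eta}.$$

Fix $0<c<c_d$. By Theorem 1, $b_k\le C\lambda_d^{-k}e^{-ck^{1/3}}$ for some $C$ and all $k$. Since $(\eta-i)^{1/3}\ge\eta^{1/3}-i^{1/3}$ for $0\le i\le\eta$, the first sum is at most

$$C\lambda_d^{-\eta}e^{-c\eta^{1/3}}\sum_{i\ge0}(\lambda_d/\sqrt\lambda)^ie^{ci^{1/3}}.$$

This series converges because $\lambda>\lambda_d^2$. The second sum is $O(\eta^{2/3}\lambda_d^{-\eta}e^{-c\eta^{1/3}})$, by Eq. 8 and $\lambda\le\lambda_d$. Since also $\Phi_\eta\ge b_\eta$, we obtain $\Phi_\eta=\lambda_d^{-\eta}\exp(-(c_d+o(1))\eta^{1/3})$. Eq. 9 now reads

$$m(\nu,\varepsilon)\le\nu\Phi_\eta\quad\text{if }\varepsilon\ge2\lambda^{\eta-1}\Phi_\eta. \tag{10}$$

*Parts (b) and (c), lower bound.* Suppose that $\nu\ge n_{h_\eta}$, so that $j\ge h_\eta$. Each tree of $X_j$ has $N\ge b_\eta^-n_j$ fragments of size $\eta$. By Eq. 6, each of them has $x_f^2\ge\lambda^\eta/n_j$. A set $S$ with $|S|\le N$ misses at least $N$ of these $2N$ fragments. Eq. 2 then gives $\gamma_S^2\le\frac12-\lambda^\eta b_\eta^-/4$. Therefore

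$$m(\nu,\varepsilon)\ge\nu b_\eta^-/d\quad\text{if }\varepsilon<\lambda^\eta b_\eta^-/4\text{ and }\nu\ge n_{h_\eta}. \tag{11}$$

*Parts (b) and (c), choice of $\eta$.* In both Eq. 10 and Eq. 11, the cut-off for $\varepsilon$ has the form

$$\exp\big(-\beta\eta-(c_d+o(1))\eta^{1/3}\big),$$

and the bound on $m/\nu$ has the form

$$\exp\big(\eta\ln(1/\lambda_d)-(c_d+o(1))\eta^{1/3}\big).$$

The error terms do not depend on $\nu$. Fix a small $\xi>0$, and let $\eta_\pm$ be the integer part of

$$\frac{L-(c_d\mp\xi)(L/\beta)^{1/3}}{\beta}\ \ \text{in case (b)},\qquad(1\pm\xi)(L/c_d)^3\ \ \text{in case (c)}.$$

For small $\varepsilon$, Eq. 10 applies with $\eta_+$ and Eq. 11 applies with $\eta_-$. The size condition in Eq. 11 holds because, for $\eta=\eta_-$,

$$\ln n_{h_\eta}\le(\tfrac23+o(1))c_d\eta^{1/3}\le L\le\ln\nu.$$

In case (b), the resulting upper and lower bounds on $\ln(m/\nu)$ are

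$$\kappa L-\big((1+\kappa)c_d\mp\kappa\xi+o(1)\big)(L/\beta)^{1/3}.$$

In case (c), they are $(1\pm\xi+o(1))\ln(1/\lambda_d)(L/c_d)^3$. Letting $\xi\to0$ proves both parts.

*Part (d).* Write $\lambda=\lambda_de^\delta$ and suppose that $j\ge H(\delta)$. Since $\phi_f\le1$ in a free tree, Eqs. 2 and 7 give $\gamma_S^2\le\frac14|S|\exp(-d^{\,j-H(\delta)})$ on $X_j$. As $\gamma^2-\varepsilon\ge1/4$, we get

$$m(\nu,\varepsilon)\ge\exp(d^{\,j-H(\delta)})\ge\exp(\nu\, d^{-H(\delta)-1}). \tag{12}$$

Conversely, a tree has fewer than $2^\nu$ fragments, so $\|x_i\|_1$ and $\|u\|_1$ are at most $2^{\nu/2}$. Keep the fragments with $|u_f|>\varepsilon2^{-\nu/2-1}$. There are at most $2^{\nu+1}/\varepsilon$ of them, and $|w_{out}\cdot x_i|\le\bar\alpha\varepsilon/2$ for all $i$. □

**Remark 2.** If each tree has at most $\nu'$ distinct productions, then $|P|\ge s(T)^2/\nu'$ in Lemma 3. The upper bounds in (a)–(c) then hold with $\nu'$ in place of $\nu$. The lower bounds in (a)–(c) use growing label sets. Part (d) holds even with one nonterminal and one word per class, since using $t_f\le\nu$ weakens Eq. 12 only by a factor $\nu^2$.

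**Remark 3.** Taking $\varepsilon=\tau\gamma^2$ preserves a fraction $1-\tau$ of the squared margin. The lower bounds in (b) and (c) use training sets of constant margin. They show that the resulting dependence on $\tau$ is optimal, but they leave open the best dependence on a vanishing $\gamma$ at fixed $\tau$.

The condition $\lambda<1/\nu$ of PM lets the decay factor depend on the tree size. The next result gives the exact condition of that kind.

**Theorem 4.** *Fix $t>0$ and $0<\varepsilon\le1/4$. Let $\lambda=\lambda_d\exp(t/\log_d^2\nu)$ and $\nu\to\infty$. If $t<A$, then $m(\nu,\varepsilon)=\Theta(\nu)$. If $t>A$, then*

$$m(\nu,\varepsilon)\ge\exp\big(\nu^{\,1-\sqrt{A/t}-o(1)}\big).$$

*Proof.* For $t>A$, Lemma 2 gives $H(t/\log_d^2\nu)=(\sqrt{A/t}+o(1))\log_d\nu$. Since $j=\log_d\nu+O(1)$, Eq. 12 applies and gives the claim.

For $t<A$, choose $t<t'<A'<A$. Every $h$ in Eq. 4 is below $1+\log_d\nu$. So for large $\nu$, we have $t/\log_d^2\nu\le t'/\max(h,h_0)^2$ in every term. Thus each $d$-forest with components of at most $\nu$ nodes satisfies

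$$\frac{N_k(F)\lambda^k}{|F|}\le e_k:=dKk\sum_{h\ge0}\exp\Big(-h\ln d-\frac{(A'-t')k}{\max(h,h_0)^2}\Big).$$

The sequence $e_k$ does not depend on $\nu$. It is summable, by the estimate that follows Eq. 4.

The proof of Lemma 3 uses only forests of this kind. So Lemma 4 and Eq. 9 hold with $e_k\lambda^{-k}$ in place of $b_k$. After this replacement,

$$\sigma^2\Phi(\sigma)\le\lambda_d^{-1}\sum_ke_k\min\big(\sigma\lambda_d^{-(k-1)/2},1\big).$$

By dominated convergence, the right side is at most $\varepsilon/2$ for some $\sigma>0$ independent of $\nu$. Hence $m(\nu,\varepsilon)\le\nu\varepsilon/(2\sigma^2)$. Theorem 3(a) supplies the lower bound. □

## 4 Previous Work

The closest work is PM. We take from it the selection problem, the fragment weights, the use of the gradient as a relevance score, and the passage from a perturbed gradient to the margin. Their Remark 4 notes that their count of fragments is generous. We know of no later work that determines the admissible decay factors or the number of fragments needed. Rieck et al. (2008) study approximations that speed up tree kernels, and Azaïs and Ingels (2020) study the choice of weights in the subtree kernel.

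For explicit feature spaces, Paul et al. (2015) preserve a fraction $1-\tau$ of the squared margin of $p$ support vectors with $O(p/\tau^2)$ features. Their method processes every coordinate, which is not feasible for STK, and their bound grows with $p$. They also rescale the selected coordinates, so neither result implies the other. Our lower bounds concern fragments that keep their STK scale, as in PM.

Several of our tools have precedents.

- Bounding rooted subtree counts by those of the infinite $d$-ary tree is standard; see Borgs et al. (2013).
- Andriantiana et al. (2013) show that greedy trees maximize the number of subtrees of each order for a given degree sequence. Lemma 1 is a simple statement of the same kind.
- Recursions such as that for $z_h$ underlie the analysis of tree heights by Flajolet and Odlyzko (1982). Lemma 2 is the slow passage near a tangent fixed point of Pomeau and Manneville (1980). Klebanoff (2001) proves the quadratic case.
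- The trade-off between a height penalty and a confinement cost is a known source of corrections of the form $\exp(-ck^{1/3})$. See Elvey Price et al. (2021), and Addario-Berry et al. (2025) on height-penalized trees. Theorem 1 carries it out for the supremum over all $d$-forests.
- The thresholding in Lemma 4 is a standard device of nonlinear approximation (DeVore, 1998).

Finally, Kudo and Matsumoto (2003; 2004) and Qian and Liu (2015) prune feature searches with scores that cannot increase under expansion. The next section uses their idea. What we add is a bound on the size of the search.

## 5 Mining Fragments Exactly

The miner of PM stops expanding a fragment when its weight $|w_f|$ is small. A fragment can be light because the two classes cancel on it, and still have a heavy expansion. We therefore search with the unsigned score $\bar u_f$ and use the signs only at the end.

**Algorithm 5.1.** The input is a model on $\ell$ trees of size at most $\nu$, and a parameter $\sigma>0$.

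1. Set $\theta=\sigma/\sqrt\nu$. Compute each $\|\phi(T_i)\|$ with one kernel evaluation.
2. Put in a queue every fragment of size one with $\bar u_f>\theta$, together with its occurrences.
3. While the queue is not empty, remove a fragment $f$. Extend each of its occurrences by one production at one of its leaves, in all possible ways, and group the results by fragment. Enqueue, with its occurrences, each resulting $f'$ that has $\bar u_{f'}>\theta$ and has not been enqueued before.
4. Among all fragments ever enqueued, return those with $|u_f|>\theta$.

**Theorem 5.** *Algorithm 5.1 returns exactly the fragments with $|u_f|>\theta$. For $\lambda\le\lambda_d$, it enqueues at most $\nu\Phi(\sigma)$ fragments and generates at most $\ell\nu+\ell\nu^3\Phi(\sigma)$ occurrences.*

*Proof.* Let $f'$ be an expansion of $f$ at one leaf. Each occurrence of $f'$ extends the occurrence of $f$ with the same root. So step 3 finds all occurrences of $f'$ and computes its scores exactly. Also $t_{f'}(T)\le t_f(T)$, and since $\lambda\le1$ this gives $\bar u_{f'}\le\bar u_f$.

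Every fragment of size greater than one is an expansion of a smaller fragment. By induction on size, the enqueued fragments are exactly those with $\bar u_f>\theta$. They include all those with $|u_f|>\theta$, and Lemma 4 bounds their number.

Step 2 generates at most $\ell\nu$ occurrences. Each enqueued fragment has at most $\ell\nu$ occurrences, and each of these has at most $\nu$ extensions. □

With the values of $\sigma$ used in the proof of Theorem 3, the algorithm attains the upper bounds in parts (a)–(c).

## 6 Numerical Comparison

We report no experiments. The table evaluates the constants for small branching.

| $d$ | $\lambda_d^2$ | $\lambda_d$ | $c_d$ |
|---|---|---|---|
| 2 | 0.0625 | 0.250 | 5.04 |
| 3 | 0.0219 | 0.148 | 6.22 |
| 4 | 0.0111 | 0.105 | 6.99 |

For binarized parses with $\lambda=0.1$, the condition $\lambda<1/\nu$ covers trees with at most nine productions. Theorem 2 gives $\|w_{out}\|\le2\cdot0.4^{\eta/2}/\gamma^2$ for trees of every size, and Theorem 3 applies with $\kappa\approx1.51$. At $\lambda=0.2$ the exponent rises to $\kappa\approx6.21$. At $\lambda=0.4$, some training sets of two trees require exponentially many fragments. Any guarantee at that value must therefore rely on the trees being small or on further properties of the data.

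## 7 Conclusions

On trees of branching at most $d$, the STK gradient is guaranteed to concentrate on small fragments exactly when $\lambda\le\lambda_d$. In that range, a number of fragments linear in the tree size preserves the margin to any fixed accuracy, however large the training set. The dependence on the accuracy changes at $\lambda_d^2$ and again at $\lambda_d$. In every regime, keeping the heaviest components of the gradient matches the worst-case lower bound for arbitrary selection followed by retraining, to the precision stated in Theorem 3.

## References

L. Addario-Berry, B. Corsini, N. Maitra, and M. Ünel. 2025. On exponentially height-penalized random trees. arXiv:2512.17747.

E. O. D. Andriantiana, S. Wagner, and H. Wang. 2013. Greedy trees, subtrees and antichains. *Electronic Journal of Combinatorics*, 20(3):P28.

R. Azaïs and F. Ingels. 2020. The weight function in the subtree kernel is decisive. *Journal of Machine Learning Research*, 21. arXiv:1904.05421.

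C. Borgs, J. Chayes, J. Kahn, and L. Lovász. 2013. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*, 42. arXiv:1002.0115.

M. Collins and N. Duffy. 2002. New ranking algorithms for parsing and tagging: Kernels over discrete structures, and the voted perceptron. In *Proceedings of ACL*.

R. A. DeVore. 1998. Nonlinear approximation. *Acta Numerica*, 7.

A. Elvey Price, W. Fang, and M. Wallner. 2021. Compacted binary trees admit a stretched exponential. *Journal of Combinatorial Theory, Series A*, 177. arXiv:1908.11181.

P. Flajolet and A. Odlyzko. 1982. The average height of binary trees and other simple trees. *Journal of Computer and System Sciences*, 25.

A. Klebanoff. 2001. π in the Mandelbrot set. *Fractals*, 9.

T. Kudo and Y. Matsumoto. 2003. Fast methods for kernel-based text analysis. In *Proceedings of ACL*.

T. Kudo and Y. Matsumoto. 2004. A boosting algorithm for classification of semi-structured text. In *Proceedings of EMNLP*.

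S. Paul, M. Magdon-Ismail, and P. Drineas. 2015. Feature selection for linear SVM with provable guarantees. In *Proceedings of AISTATS*. arXiv:1406.0167.

D. Pighin and A. Moschitti. 2010. On reverse feature engineering of syntactic tree kernels. In *Proceedings of CoNLL*, pages 223–233.

Y. Pomeau and P. Manneville. 1980. Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74.

X. Qian and Y. Liu. 2015. Feature selection in kernel space: A case study on dependency parsing. In *Proceedings of ACL-IJCNLP*, pages 1180–1190.

K. Rieck, U. Brefeld, and T. Krueger. 2008. Approximate kernels for trees. FIRST Reports 5/2008, Fraunhofer FIRST.
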